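# The reconstruction phase diagram around the three-state symmetric channel

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to first order in the perturbation, the reconstruction threshold of every three-state channel near a symmetric channel with eigenvalue $\lambda\in[-1/2,1)\setminus\{0\}$, on regular and observed Poisson trees. The degree need not be large, and the channel need not be reversible or doubly stochastic. The answer is given by one quadratic inequality for $2\times2$ matrices, the same for every $\lambda$ and both tree families. For generic perturbations it also gives the limiting mutual information to first order.

The inequality defines an open cone of directions. For small perturbations in directions outside its closure, including all reversible and circulant ones, the Kesten–Stigum bound is exact, with non-reconstruction at equality. In directions inside the cone, the Poisson threshold lies below that bound by a first-order amount, and the transition is discontinuous.

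For $\lambda>-1/2$ we also treat symmetric noise at the leaves. It costs no information for the symmetric channel just above its threshold. It does cost information for some arbitrarily close channels, even above the Kesten–Stigum bound.

## 1 Introduction

A broadcast process remembers its root whenever $dr^2>1$, where $d$ is the mean offspring number and $r$ is the modulus of the second eigenvalue of the channel. For the three-state symmetric channel, the converse was recently proved at every degree [12]. That channel has a double eigenvalue, so a plane of signals becomes critical at once. A perturbation can stretch, rotate, or shear this plane, and its eigenvalues do not record the shear. We ask which function of the perturbation determines the threshold, and how much information survives beyond it.

### 1.1 Model and results

Fix $\lambda\in[-1/2,1)\setminus\{0\}$ and put $d_0=\lambda^{-2}$. The symmetric channel on $\{0,1,2\}$ is
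$$K_\lambda(i,j)=\lambda\mathbf 1_{\{i=j\}}+(1-\lambda)/3 .$$
Let $K$ be any stochastic matrix near $K_\lambda$, with stationary law $\pi$. The root has law $\pi$, and spins pass independently along edges through $K$. The offspring count $D$ is either a constant integer $d\ge2$ or $\mathrm{Pois}(d)$ with $d>1$. Put $\alpha=\mathbb E[D(D-1)]/d^2$.

Let $\mathcal I_\ell$ be the mutual information between the root spin and the observation formed by the first $\ell$ levels of the tree and the spins at depth $\ell$. We do not condition on survival. *Reconstruction* means $\mathcal I_\infty=\lim_\ell\mathcal I_\ell>0$. In the Poisson model, thinning shows that reconstruction is monotone in $d$, and we write $d_c(K)$ for its threshold.

Identify $\mathbb R^2$ with $\mathbb C$, let $\omega=e^{2\pi i/3}$, and set
$$\varphi_0(j)=\sqrt2\,\omega^j,\qquad \varphi=(\operatorname{Cov}_\pi\varphi_0)^{-1/2}(\varphi_0-\mathbb E_\pi\varphi_0).$$
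Define a real $2\times2$ matrix $A=A(K)$ by $K(x\cdot\varphi)=(Ax)\cdot\varphi$. Its spectral radius is $r=r(K)$, and $A(K_\lambda)=\lambda I$.

A sequence $(K_n,d_n)$ in one of the two models *has direction $B$ at scale $\varepsilon_n$* if $K_n\to K_\lambda$, $0<\varepsilon_n\to0$, and
$$\hat A_n:=\operatorname{sgn}(\lambda)\sqrt{d_n}\,A(K_n)=I+\varepsilon_n(B+o(1)).\tag{1.1}$$
This forces $d_n\to d_0$. In the regular model it therefore requires $d_0$ to be an integer.

For a symmetric matrix $m=\begin{pmatrix}x&y\\y&z\end{pmatrix}$ define
$$Q(m)=\frac14\begin{pmatrix}z^2-3x^2-6y^2&-2y(3x+z)\\-2y(3x+z)&2xz-2y^2-4z^2\end{pmatrix},\tag{1.2}$$
$$L_Bm=Bm+mB^{\mathsf T},\qquad F_B(m)=L_Bm+Q(m).$$
Write $\succeq$ for the positive semidefinite order and $s(B)$ for the largest real part of an eigenvalue of $B$. Put
$$\rho(B)=\max\Big\{s(B),\ \sup\{t:\ F_B(m)\succeq2tm\text{ for some }m\succ0\}\Big\},$$
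$$h(B)=\max\{\operatorname{tr}m:\ m\succeq0,\ F_B(m)\succeq0\}.$$
The Kesten–Stigum condition is governed by the sign of $s(B)$. Reconstruction itself is governed by the sign of $\rho(B)$.

**Theorem 1.1 (First-order threshold and information).** *In either model the following hold.*

*(i) Along a sequence with direction $B$, there is reconstruction for all large $n$ if $\rho(B)>0$, and non-reconstruction for all large $n$ if $\rho(B)<0$.*

*(ii) Suppose none of the vectors $1,\omega,\omega^2$ is an eigenvector of $B$. For all real $t$ outside a finite set depending only on $B$, every sequence with direction $B+tI$ at scale $\varepsilon_n$ satisfies*
$$\mathcal I_\infty=\frac{\varepsilon_n}{2\alpha}\big(h(B+tI)+o(1)\big).$$

In particular, if $K_\lambda+\varepsilon E$ is stochastic for small $\varepsilon>0$, then
$$d_c(K_\lambda+\varepsilon E)=\frac{1-2\varepsilon\rho(B)+o(\varepsilon)}{\lambda^2},\qquad B=\frac1{3\lambda}\sum_{i,j}E(i,j)\varphi_0(i)\varphi_0(j)^{\mathsf T}.\tag{1.3}$$

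To decide when the Kesten–Stigum bound is exact, with no error term, let
$$\mathcal B=\{B:\rho(B)>s(B)\},$$
and let $B(K)$ be the traceless part of $A(K)/\lambda$.

**Theorem 1.2 (The two phases).** *Let $\mathcal C$ be a closed cone of traceless matrices, not necessarily convex. There are a neighborhood of $K_\lambda$ and a constant $c>0$ such that the following hold for every $K$ in the neighborhood with $B(K)\in\mathcal C$.*

*(i) If $\mathcal C\cap\overline{\mathcal B}=\{0\}$, then in both models and for every $d$, reconstruction occurs if and only if $dr(K)^2>1$.*

*(ii) If $\mathcal C\setminus\{0\}\subset\mathcal B$ and $B(K)\ne0$, then*
$$d_c(K)\,r(K)^2\le1-c\|B(K)\|.$$
*Moreover, on the Poisson tree with $d=d_c(K)$ one has $\mathcal I_\infty\ge c\|B(K)\|$.*

The cone $\mathcal B$ is open and semialgebraic. Its boundary directions, the only ones not covered by Theorem 1.2, therefore have measure zero.

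Every traceless matrix has the form $Bx=i\theta x+\kappa\bar x$, with a rotation rate $\theta\in\mathbb R$ and a stretching rate $\kappa\in\mathbb C$. When $\theta\neq0$, put $\xi=i\kappa/\theta$.

**Proposition 1.3 (Explicit regions).** *A nonzero traceless matrix lies outside $\overline{\mathcal B}$ if*
$$|\theta|<(2-\sqrt3)|\kappa|\qquad\text{or}\qquad|\kappa|<\tfrac{\sqrt{33}-1}{8}|\theta|.$$
*It lies in $\mathcal B$ if $|\kappa|=|\theta|$, or if $|\kappa|<|\theta|$ and $2|\xi|^2-\operatorname{Re}\xi^3>1$.*

Reversible channels have $\theta=0$ and circulant channels have $\kappa=0$. The bound is thus exact for all such channels near $K_\lambda$, including near the coloring channel $\lambda=-1/2$. Every path of directions from one family to the other crosses $\mathcal B$. Taking $\xi$ real and negative shows that the constant $(\sqrt{33}-1)/8=0.593\ldots$ cannot be raised above $(\sqrt5-1)/2=0.618\ldots$.

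For a numerical instance, let $\lambda>-1/2$ and $E=(0,1,-1)^{\mathsf T}(2,-1,-1)$. This perturbation changes neither the eigenvalues nor the stationary law. Appendix A shows that it lowers $\lambda^2d_c$ by at least $0.92\,\varepsilon/|\lambda|$ for small $\varepsilon$.

### 1.2 History and significance

The sufficient condition $dr^2>1$ comes from Kesten and Stigum [7]. It is necessary for the symmetric binary channel [2], but not in general: Mossel [9] found a reconstructible channel whose second eigenvalue is zero. Liu and Ning [8] determined which asymmetric binary channels make the bound exact at large degree. Janson and Mossel [6] showed that the eigenvalue always governs reconstruction from arbitrarily noisy leaves.

For three symmetric states, Sly [14] and Mossel, Sly, and Sohn [11] proved exactness at large degree. Our external input is the extension to all degrees.

> **[12, Theorem 1.1].** For $-1/2\le\lambda\le1$, the channel $K_\lambda$ is non-reconstructible on a regular tree with $d\ge2$, or an observed Poisson tree with $d>1$, whenever $d\lambda^2\le1$.

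The proof of that theorem is computer-assisted for $\lambda<0$. No further machine computation is used here.

The closest precedent for our question is the theorem of Borgs, Chayes, Mossel, and Roch [3]: the bound is exact for all binary channels sufficiently close to symmetric ones. A binary channel has only one nontrivial mode, so no shear is possible. Theorem 1.2 gives the ternary counterpart. Theorem 1.1 locates the threshold, at fixed degree, also where it differs from the eigenvalue bound.

### 1.3 Proof strategy and its precedents

We follow the covariance matrix of the root posterior. Section 2 expands its recursion to second order. The method comes from the scalar expansions in [3, 14]. Ricci-Tersenghi, Semerjian, and Zdeborová [13, Section IV] derived formal matrix expansions of this kind.

The theorem of [12] and upper semicontinuity place the true limiting posterior where the expansion is valid. Combining finite-depth information with a local estimate is also the strategy of [1, 4, 12]. Here the rescaled covariance must solve $F_B(m)=0$. This step uses compactness, so we do not obtain explicit neighborhood sizes.

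Section 3 proves the matching lower bound with an estimator that is quadratic in the child statistics. Gaussian noise resets its covariance exactly at every level, so errors do not accumulate. Section 4 combines the two bounds, using the algebra of $\mathcal B$ in Appendix A.

The mechanism inside $\mathcal B$ is a feedback loop. The quadratic term moves information into a second direction, and shear moves it back. This resembles the mechanism proposed for subcritical transition in fluids by Trefethen, Trefethen, Reddy, and Driscoll [15].

### 1.4 A consequence for noisy leaves

Let $\mathcal I^\eta_\ell$ be the mutual information when each depth-$\ell$ spin is first passed independently through $K_\eta$, where $0<\eta\le1$.

**Theorem 1.4 (Noisy leaves).** *Suppose also that $\lambda>-1/2$.*

*(i) There is $\delta>0$ such that, in either model, every symmetric channel $K_{\lambda'}$ with $|\lambda'-\lambda|<\delta$ and $1<d\lambda'^2<1+\delta$ satisfies $\mathcal I^\eta_\ell\to\mathcal I_\infty$ for every $\eta$.*

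*(ii) Let $d=d_0$, in the Poisson model or, if $d_0$ is an integer, in the regular model. There are doubly stochastic $K$ arbitrarily close to $K_\lambda$, with $dr(K)^2>1$, such that for all sufficiently small $\eta$,*
$$0<\liminf_\ell\mathcal I^\eta_\ell\le\limsup_\ell\mathcal I^\eta_\ell<\mathcal I_\infty.$$

For two symmetric states, leaf noise is asymptotically harmless. This was proved for strong signals by Mossel, Neeman, and Sly [10], and in general by Yu and Polyanskiy [16]. For $q$ symmetric states, Gu and Polyanskiy [5, Theorem 1] proved it when $d\lambda^2>1+C\max\{\lambda,1/q\}\log q$. At $q=3$ that range is bounded away from the threshold, whereas part (i) begins at the threshold. Part (ii) exhibits the coexistence of two informative states that underlies the hybrid-hard phase described in [13].

## 2 Posterior covariances and reductions

Constants in this section are uniform for $K$ near $K_\lambda$ and $1\le d\le d_0+1$. Matrix norms are operator norms. We order siblings, which reveals nothing about the root.

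### 2.1 Posterior coordinates

The functions $1,\varphi_1,\varphi_2$ form an orthonormal basis of $L^2(\pi)$. Define a symmetric bilinear product on $\mathbb R^2$ by
$$(x\cdot\varphi)(y\cdot\varphi)=x\cdot y+(x*y)\cdot\varphi .$$
For independent $S,S'\sim\pi$, put
$$T(X)=\mathbb E\big[\varphi(S)\varphi(S')^{\mathsf T}\big(\varphi(S)^{\mathsf T}X\varphi(S')\big)^2\big],\qquad Q_K(X)=\tfrac12T(X)-X^2.$$
If $u,u'$ are independent with second-moment matrix $X$, then
$$T(X)=\mathbb E[(u*u')(u*u')^{\mathsf T}].\tag{2.1}$$
Adding independent centered noise to $u$ and $u'$ shows that $T$ is monotone on positive semidefinite matrices.

For uniform $\pi$ one has $x*y=\overline{xy}/\sqrt2$. Write $[\mu,w]$ for the symmetric matrix $x\mapsto\mu x+w\bar x$, whose eigenvalues are $\mu\pm|w|$. Then (2.1) gives $T[\mu,w]=[\mu^2,\bar w^2]$. Thus $Q_K$ is the map (1.2), which in these coordinates reads
$$Q[\mu,w]=\big[-\tfrac12\mu^2-|w|^2,\ \tfrac12\bar w^2-2\mu w\big].\tag{2.2}$$
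In general $Q_K\to Q$ as $K\to K_\lambda$. We will use
$$\operatorname{tr}Q(m)\le-\tfrac23\|m\|^2,\qquad Q(ee^{\mathsf T})=\tfrac12(e*e)(e*e)^{\mathsf T}-ee^{\mathsf T}\quad(|e|=1).\tag{2.3}$$
Call a unit vector $e$ *axial* if it is a real multiple of $1$, $\omega$, or $\omega^2$. This holds exactly when $e*e$ is parallel to $e$, and then $Q(ee^{\mathsf T})=-\frac34ee^{\mathsf T}$.

The trace bound shows that $\rho$ and $h$ are finite and that $\rho(0)=0$. Since $F_{cB}(cm)=c^2F_B(m)$, we also have $\rho(cB+tI)=c\rho(B)+t$ for $c>0$.

For an observation $Y$ of $S\sim\pi$, set
$$v=\mathbb E[\varphi(S)\mid Y],\qquad M=\mathbb E\,vv^{\mathsf T},\qquad\nu=\mathbb E|v|^4.$$
The vector $v$ is centered and bounded. Given $S=i$, the density of $Y$ relative to its marginal law is $1+v\cdot\varphi(i)$. Expanding $(1+x)\log(1+x)-x$ shows that the mutual information $\mathcal I$ is within constant factors of $\operatorname{tr}M$, and that
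$$\mathcal I=\tfrac12\operatorname{tr}M+O(\nu^{3/4}).\tag{2.4}$$
In particular, our definition of reconstruction agrees with the total-variation definition in [12].

### 2.2 The recursion to second order

**Lemma 2.1.** *Suppose each child is observed through a conditionally independent copy of an experiment with moments $M,\nu$. Put $X=dAMA^{\mathsf T}$. The moments of the resulting parent experiment satisfy*
$$M^+=X+\alpha Q_K(X)+O(\nu^{5/4}),\tag{2.5}$$
$$\nu^+\le d\|A\|^4\nu+C\|M\|^2+C\nu^{5/4}.\tag{2.6}$$

*Proof.* Condition on $D=k$. An edge sends $v$ to $u=Av$. Let $u_1,\dots,u_k$ be independent copies of $u$, and define $Z$ and $N$ by
$$\prod_j(1+u_j\cdot\varphi)=Z+N\cdot\varphi.\tag{2.7}$$
By Bayes' formula, the true law is the product law tilted by $Z$, and the parent posterior is $N/Z$. In particular $|N|\le CZ$. Under the product law,
$$M^+=\mathbb E[NN^{\mathsf T}/Z],\qquad\nu^+=\mathbb E[|N|^4/Z^3],$$
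with both integrands set to zero on $\{Z=0\}$.

Put $\sigma=\nu^{1/4}$ and $X_1=AMA^{\mathsf T}$. Expand (2.7) over subsets of the children. Terms from different subsets are orthogonal, and a subset of size $p$ contributes a term of $L^4$ norm at most $(C\sigma)^p$. The terms of lowest degree are
$$N_1=\sum_ju_j,\qquad N_2=\sum_{i<j}u_i*u_j,\qquad Z_2=\sum_{i<j}u_i\cdot u_j.$$
Orthogonality and Hölder's inequality give
$$\mathbb E NN^{\mathsf T}=kX_1+\tbinom k2T(X_1)+O(C^k\sigma^6),$$
$$\mathbb E[NN^{\mathsf T}(Z-1)]=\mathbb E[N_1N_1^{\mathsf T}Z_2]+O(C^k\sigma^5)=k(k-1)X_1^2+O(C^k\sigma^5).$$
Now use $1/Z=1-(Z-1)+(Z-1)^2/Z$. The remainder $|N|^2(Z-1)^2/Z$ is at most $2|N|^2(Z-1)^2$ when $Z\ge1/2$, and at most $C(Z-1)^4$ otherwise. Its expectation is $O(C^k\sigma^6)$. Since $\mathbb E\,C^D$ is bounded, averaging over $k$ proves (2.5).

The same division into cases gives
$$|N|^4/Z^3\le|N|^4+C|N|^4|Z-1|+C(Z-1)^4.$$
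For the first term,
$$\mathbb E|N|^4=\mathbb E|N_1|^4+O(C^k\sigma^5)\le k\,\mathbb E|u|^4+3k^2(\mathbb E|u|^2)^2+O(C^k\sigma^5).$$
The middle term is at most $C^k\sum_l\sum_{i<j}|u_l|^4|u_i||u_j|$. In each summand one of $i,j$ differs from $l$. Bounding the other factor by a constant shows that the summand has expectation $O(\sigma^5)$. The last term has expectation $O(C^k\sigma^8)$. Averaging proves (2.6). ∎

Write $M_\ell,\nu_\ell$ for the moments of the depth-$\ell$ observation. We need the classical linear estimate in the following form.

**Lemma 2.2.** *If $dr^2>1$, then $\liminf_\ell\|M_\ell\|\ge(1-1/(dr^2))/\alpha$. When $\pi$ is uniform, the same bound holds for leaves observed through $K_\eta$.*

*Proof.* Choose a centered complex eigenfunction $\psi$ with eigenvalue $\lambda_2$, where $|\lambda_2|=r$ and $\mathbb E_\pi|\psi|^2=1$. The statistic $(d\lambda_2)^{-\ell}\sum_{|u|=\ell}\psi(S_u)$ has conditional mean $\psi(S)$ given the root spin $S$. For noisy leaves, use the observed spins and divide by $\eta$.

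In both cases the second moments satisfy $a_{\ell+1}=a_\ell/(dr^2)+\alpha$. Cauchy–Schwarz gives
$$1\le a_\ell\,\mathbb E\big|\mathbb E[\psi(S)\mid Y]\big|^2\le a_\ell\|M_\ell\|.$$
Let $\ell\to\infty$. ∎

### 2.3 The limiting covariance near the critical point

The root posteriors form a bounded reverse martingale. Hence $M_\ell$ decreases to a limit $M_\infty$, and $\nu_\ell\to\nu_\infty$. Both (2.5) and (2.6) pass to the limit.

At fixed depth, the joint law of the root and the observation is continuous in $(K,d)$ in total variation, by Scheffé's lemma. The minimum mean squared error $2-\operatorname{tr}M_\ell$ is therefore continuous. It follows that $\operatorname{tr}M_\infty$ is upper semicontinuous in $(K,d)$.

**Proposition 2.3.** *Let $K_n\to K_\lambda$ and $d_n\to d\le d_0$. Write $M^{(n)},\nu^{(n)}$ for the limiting moments, and define $\hat A_n$ as in (1.1). If $d<d_0$, then $M^{(n)}=0$ for large $n$. If $d=d_0$, then*
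$$\hat A_nM^{(n)}\hat A_n^{\mathsf T}-M^{(n)}+\alpha Q(M^{(n)})=o(\|M^{(n)}\|^2),\tag{2.8}$$
$$\|M^{(n)}\|=O(\|\hat A_n-I\|),\qquad\nu^{(n)}=O(\|M^{(n)}\|^2).\tag{2.9}$$

*Proof.* We have $M_\infty=0$ at $(K_\lambda,d)$, by [12, Theorem 1.1] if $d>1$ and by extinction if $d=1$. Semicontinuity gives $M^{(n)}\to0$, and hence $\nu^{(n)}\to0$. Since $d_n\|A(K_n)\|^4\to d\lambda^4<1$, inequality (2.6) gives $\nu^{(n)}=O(\|M^{(n)}\|^2)$.

The error in (2.5) is therefore $O(\|M^{(n)}\|^{5/2})$. If $d<d_0$, that equation gives $\|M^{(n)}\|\le(d\lambda^2+o(1))\|M^{(n)}\|$, so $M^{(n)}=0$ eventually. If $d=d_0$, then $\hat A_n\to I$, and it gives (2.8). Taking the trace of (2.8) and using (2.3) proves the first bound in (2.9). ∎

**Lemma 2.4 (The limiting equation).** *Suppose a sequence has direction $B$ and $M^{(n)}\ne0$ for all $n$. Along a subsequence,*
$$M^{(n)}/\|M^{(n)}\|\to P\succeq0,\qquad\alpha\|M^{(n)}\|/\varepsilon_n\to\tau\in[0,\infty).$$
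*All such limits satisfy*
$$L_BP+\tau Q(P)=0.\tag{2.10}$$
*If $\tau=0$, then $s(B)\ge0$. If $\tau>0$ and $P$ is singular, then $s(B)>0$. In every case $\rho(B)\ge0$.*

*Proof.* Subsequential limits exist by (2.9). Dividing (2.8) by $\varepsilon_n\|M^{(n)}\|$ gives (2.10).

If $\tau=0$, then $e^{tB}Pe^{tB^{\mathsf T}}=P$ for every $t$, which excludes $s(B)<0$.

Suppose $\tau>0$ and $P=ee^{\mathsf T}$. Evaluating the quadratic form (2.10) on $e^\perp$ and using (2.3) shows that $e$ is axial. Thus $L_{B-(3\tau/8)I}P=0$, and the preceding argument gives $s(B)\ge3\tau/8$.

In the remaining case, $\tau P\succ0$ solves $F_B(m)=0$, so $\rho(B)\ge0$. ∎

## 3 Reconstruction by a quadratic estimator

**Proposition 3.1.** *Suppose $m\succ0$ and $F_B(m)\succ0$. Along a sequence with direction $B$ at scale $\varepsilon_n$, one has $M^{(n)}\succeq\varepsilon_nm/\alpha$ for all large $n$.*

*Proof.* Fix a large $n$ and drop it from the notation. Put $M=\varepsilon m/\alpha$ and $X=dAMA^{\mathsf T}$. Then $X=M+O(\varepsilon^2)$, and
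$$X+\alpha Q_K(X)=M+\frac{\varepsilon^2}{\alpha}\big(F_B(m)+o(1)\big).\tag{3.1}$$

Call a random vector $U$ *calibrated* for a spin $S$ if, with $C_i=\mathbb E[UU^{\mathsf T}\mid S=i]$,
$$\mathbb E[U\mid S=i]=M\varphi(i),\qquad\mathbb E\,UU^{\mathsf T}=M,\qquad\max_{i,j}\|C_i-C_j\|\le\varepsilon^{3/2}.$$
We construct a calibrated statistic of every depth observation, allowing independent randomization. No constant below depends on the depth.

At depth zero, add a centered Gaussian of covariance $M-M^2$ to $M\varphi(S)$. The differences $C_i-C_j$ are then $O(\varepsilon^2)$.

For the induction, let $U_j$ be the calibrated child statistics and put $u_j=AU_j$. Given the parent spin $S=i$, these vectors are independent. Their common mean and second moment are
$$\bar u_i=X\varphi(i)/d,\qquad\tilde C_i=A\Big(\sum_kK(i,k)C_k\Big)A^{\mathsf T}.$$
Let $\gamma=|\lambda|+o(1)$ be the largest total-variation distance between two rows of $K$. Coupling the rows gives
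$$\sum_i\pi_i\tilde C_i=X/d,\qquad\|\tilde C_i-\tilde C_j\|\le\gamma\|A\|^2\varepsilon^{3/2}.\tag{3.2}$$

Set $V=V_1+V_2$, where
$$V_1=\sum_ju_j,\qquad V_2=\sum_{j<k}u_j*u_k.$$
Its conditional mean is $X\varphi(i)+\frac\alpha2(X\varphi(i))*(X\varphi(i))$. Therefore $\mathbb EV=O(\varepsilon^2)$ and
$$H:=\mathbb E[V\varphi(S)^{\mathsf T}]=X+\tfrac\alpha2T(X).$$

We compute the second moment in three parts.

- Exactly, $\mathbb EV_1V_1^{\mathsf T}=X+\alpha X^2$.
- In $\mathbb EV_2V_2^{\mathsf T}$, equal index pairs contribute $\frac\alpha2T(X)+O(\varepsilon^{5/2})$, by (2.1) and (3.2). Unequal pairs contribute $O(\varepsilon^3)$.
- In $\mathbb EV_1V_2^{\mathsf T}$, terms with three distinct indices contribute $O(\varepsilon^3)$. Given $S=i$, a term with a repeated index is bilinear in $\tilde C_i$ and $\bar u_i$. Replacing $\tilde C_i$ by $X/d$ costs $O(\varepsilon^{5/2})$. What remains is linear in $\varphi(i)$ and averages to zero.

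Thus
$$\Sigma:=\operatorname{Cov}V=X+\alpha X^2+\tfrac\alpha2T(X)+O(\varepsilon^{5/2}).$$
Both $H$ and $\Sigma$ are symmetric and equal $M+O(\varepsilon^2)$, so they are positive definite. Since $(H-\Sigma)\Sigma^{-1}(H-\Sigma)\succeq0$, equation (3.1) gives
$$H\Sigma^{-1}H\succeq2H-\Sigma=X+\alpha Q_K(X)+O(\varepsilon^{5/2})\succeq M.$$
Inverting this inequality shows that $R=MH^{-1}=I+O(\varepsilon)$ satisfies $R\Sigma R^{\mathsf T}\preceq M$.

Let $U^+$ be $R(V-\mathbb EV)$ plus an independent centered Gaussian of covariance $M-R\Sigma R^{\mathsf T}$. It is centered, and both $\mathbb E[U^+\varphi(S)^{\mathsf T}]$ and its covariance equal $M$. This gives the first two calibration conditions.

The conditional second moment of $V-\mathbb EV$ is $d\tilde C_i+O(\varepsilon^2)$. By (3.2), the conditional second moments of $U^+$ differ by at most
$$\|R\|^2\big(\gamma d\|A\|^2\varepsilon^{3/2}+O(\varepsilon^2)\big)=(|\lambda|+o(1))\varepsilon^{3/2}\le\varepsilon^{3/2}.$$
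The induction is complete.

A calibrated statistic estimates $\varphi(S)$ with error matrix $I-M$. The posterior mean has the least error matrix, namely $I-M_\ell$. Hence $M_\ell\succeq M$ at every depth. ∎

## 4 Completion: the threshold and the two phases

*Proof of Theorem 1.1.* If $\rho(B)<0$, Lemma 2.4 excludes reconstruction along any subsequence.

Suppose $\rho(B)>0$. By (1.1) and continuity of eigenvalues,
$$d_nr(K_n)^2=1+2\varepsilon_ns(B)+o(\varepsilon_n).\tag{4.1}$$
If $s(B)>0$, Lemma 2.2 gives reconstruction. Otherwise $F_B(m)\succ0$ for some $m\succ0$, and Proposition 3.1 applies. This proves (i).

For (ii), write $B'=B+tI$. By (2.8) and (2.9), the matrices $\alpha M^{(n)}/\varepsilon_n$ are bounded, and each limit point solves $F_{B'}(m)=0$. Its trace is at most $h(B')$.

For the lower bound, take $\delta>0$ and a nonzero $m\succeq0$ with $F_{B'-\delta I}(m)\succeq0$. Then $F_{B'}(m)\succeq2\delta m$. We claim that $F_{B'}(m)\succ0$.

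Otherwise, take $g\neq0$ in its kernel. Then $mg=0$, so $m=c\,ee^{\mathsf T}$ for a unit vector $e\perp g$. The equation $g^{\mathsf T}F_{B'}(m)g=0$ makes $e$ axial. Then $0=e^{\mathsf T}F_{B'}(m)g=c\,g\cdot B'e$, so $e$ is an eigenvector of $B$. This contradicts the hypothesis.

Proposition 3.1 now applies to $m$ plus a small positive multiple of $I$. Therefore
$$h(B'-\delta I)\le\liminf_n\frac{\alpha\operatorname{tr}M^{(n)}}{\varepsilon_n}\le\limsup_n\frac{\alpha\operatorname{tr}M^{(n)}}{\varepsilon_n}\le h(B').$$
The function $t\mapsto h(B+tI)$ is semialgebraic, so it has only finitely many discontinuities. Away from them, let $\delta\downarrow0$ and use (2.4) and (2.9). ∎

To obtain (1.3), note that $A(K_\lambda+\varepsilon E)=\lambda I+\varepsilon\,\mathbb E_\pi[\varphi\,(E\varphi)^{\mathsf T}]$. The choice $d=d_0(1+2\varepsilon t)$ therefore has direction $B+tI$. Part (i) and monotonicity in $d$ give the formula.

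*Proof of Theorem 1.2.* For (i), Lemma 2.2 handles $dr^2>1$. Suppose there are reconstructible pairs $(K_n,d_n)$ with $K_n\to K_\lambda$, $B(K_n)\in\mathcal C$, and $d_nr(K_n)^2\le1$. We pass to subsequences freely.

Proposition 2.3 forces $d_n\to d_0$ and $\varepsilon_n:=\|\hat A_n-I\|>0$. The sequence then has a direction $B$ of norm one, whose traceless part lies in $\mathcal C$. By (4.1) and Lemma 2.4,
$$s(B)\le0\le\rho(B).$$
A nonzero scalar matrix cannot satisfy these inequalities. Hence $B\notin\overline{\mathcal B}$, and $s(B)=\rho(B)=0$.

Take $P,\tau$ from Lemma 2.4. If $\tau>0$, then $P\succ0$ and $F_B(\tau P)=0$, contrary to Lemma A.1(c). Thus $\tau=0$ and $L_BP=0$. By Lemma A.1(a), $B$ is not nilpotent.

Choose a unit complex eigenvector $f_n$ of $\hat A_n^{\mathsf T}$ whose eigenvalue has maximal modulus. The matrix $P_n^*=\operatorname{Re}(f_n\bar f_n^{\,\mathsf T})$ is positive semidefinite, has trace one, and satisfies
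$$\hat A_n^{\mathsf T}P_n^*\hat A_n=d_nr(K_n)^2P_n^*.$$
By (4.1), a limit $P^*$ satisfies $L_{B^{\mathsf T}}P^*=0$.

Pair (2.8) with $P_n^*$. The linear terms contribute $(d_nr(K_n)^2-1)\operatorname{tr}(P_n^*M^{(n)})\le0$. Dividing by $\|M^{(n)}\|^2$ gives $\operatorname{tr}(P^*Q(P))\ge0$. Lemma A.1(b) places $B$ in $\overline{\mathcal B}$, a contradiction.

For (ii), it suffices by compactness to consider $K_n\to K_\lambda$ with $\varepsilon_n=\|B(K_n)\|>0$ and $B(K_n)/\varepsilon_n\to B\in\mathcal B$. Put $\lambda_n=\frac12\operatorname{tr}A(K_n)$. The means $\lambda_n^{-2}(1+2\varepsilon_nt)$ give direction $B+tI$. Theorem 1.1(i) and (4.1) yield
$$d_c(K_n)\,r(K_n)^2=1-2\varepsilon_n\big(\rho(B)-s(B)\big)+o(\varepsilon_n),$$
which proves the first assertion.

By upper semicontinuity, choose $d_n\in(d_c(K_n),d_c(K_n)+\varepsilon_n^2)$ so that $\operatorname{tr}M_\infty$ at $d_n$ exceeds its value at $d_c(K_n)$ by at most $\varepsilon_n^2$. These pairs are reconstructible and have direction $B-\rho(B)I$, for which $s<0$. Lemma 2.4 excludes $\tau=0$. Thus $\operatorname{tr}M_\infty/\varepsilon_n$ stays bounded away from zero at $d_n$, and hence at $d_c(K_n)$. The same holds for $\mathcal I_\infty/\varepsilon_n$. ∎

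## 5 Noisy leaves

### 5.1 The symmetric channel just above the threshold

*Proof of Theorem 1.4(i).* It suffices to treat sequences with $\lambda'\to\lambda$ and $0<\varepsilon:=d\lambda'^2-1\to0$. In this proof we write $\lambda$ for $\lambda'$.

Let $v,v'$ be the depth-$\ell$ posteriors from exact and noisy leaves, on a common probability space. Then $v'$ is the conditional expectation of $v$ given the noisy observation. By symmetry, their covariances are $\mu_\ell I$ and $\mu'_\ell I$.

Lemma 2.2 gives $\mu_\infty>0$ and $\liminf_\ell\mu'_\ell\ge(1-o(1))\varepsilon/\alpha$. Since $Q(I)=-I/2$, equation (2.8) gives $\mu_\infty=(2+o(1))\varepsilon/\alpha$. Together with (2.9), this shows that for all sufficiently large $\ell$,
$$\alpha(\mu_\ell+\mu'_\ell)\ge(3-o(1))\varepsilon,\qquad\mathbb E|v'|^4\le\mathbb E|v|^4\le C\varepsilon^2.\tag{5.1}$$
Only the starting depth depends on $\eta$. Put
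$$\Delta_\ell=\mathbb E|v-v'|^2,\qquad\Theta_\ell=\mathbb E\big[|v-v'|^2(|v|+|v'|)\big].$$

Condition on $D=k$. Under the product law, let $(u_j,u'_j)$ be independent copies of $(\lambda v,\lambda v')$, and put $\delta_j=u_j-u'_j$. Write $\Phi=N/Z$ for the posterior map in (2.7). The entries of $K_\lambda$ are bounded away from zero, so $Z\ge c^k$ on the convex domain of edge messages. The derivatives of $Z$ and $\Phi$ of any fixed order are therefore bounded by $C^k$.

**The recursion for $\Delta$.** Start from all the noisy child observations and reveal the exact ones in turn. Let $u^{(j)}=(u_1,\dots,u_j,u'_{j+1},\dots,u'_k)$. The successive posteriors form a martingale, so the conditional value of $\Delta_{\ell+1}$ is
$$\sum_j\mathbb E\big[Z(u^{(j)})\,|\Phi(u^{(j)})-\Phi(u^{(j-1)})|^2\big].$$
Integrate the derivative of $\Phi$ from $u_j'$ to $u_j$. This writes the $j$th integrand as $\delta_j^{\mathsf T}G(y;u_j,u'_j)\delta_j$, where $y=(y_i)_{i\ne j}$ lists the other messages. The matrix $G$ is smooth, and $G(0;\cdot,\cdot)=I$.

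Expand $G$ to second order in $y$. The $y_i$ are centered and independent of each other and of $(u_j,u'_j)$. Linear terms, and quadratic terms involving two different children, therefore have mean zero. By (5.1), the third-order remainder contributes $O(C^k\varepsilon^{3/2}\Delta_\ell)$. Setting $u_j=u'_j=0$ in the remaining quadratic coefficients costs $O(C^k\varepsilon\Theta_\ell)$.

With only $y_i$ nonzero, the quadratic form of $G(y;0,0)$ at $\delta_j$ is
$$|\delta_j+y_i*\delta_j-(y_i\cdot\delta_j)y_i|^2.$$
Its part of degree two in $y_i$ is $\frac12|y_i|^2|\delta_j|^2-2(y_i\cdot\delta_j)^2$. Averaging over $y_i$ gives $-\lambda^2\mu_\ell|\delta_j|^2$ if $i<j$, and $-\lambda^2\mu'_\ell|\delta_j|^2$ if $i>j$. Summing and averaging over $k$,
$$\Delta_{\ell+1}\le\Big(d\lambda^2-\tfrac\alpha2d^2\lambda^4(\mu_\ell+\mu'_\ell)+C\varepsilon^{3/2}\Big)\Delta_\ell+C\varepsilon\Theta_\ell .$$
By (5.1), for small $\varepsilon$ this gives
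$$\Delta_{\ell+1}\le(1-\varepsilon/3)\Delta_\ell+C\varepsilon\Theta_\ell.\tag{5.2}$$

**The recursion for $\Theta$.** Put $b_j=|u_j|+|u'_j|$ and $\hat b_j=\sum_{i\ne j}b_i$. When all messages except $u_j$ vanish, $\Phi=u_j$ and $Z=1$. The derivative bounds therefore give
$$|\Phi(u)-\Phi(u')|\le\sum_j|\delta_j|(1+C^k\hat b_j),$$
and, for every $j$,
$$Z(u)\big(|\Phi(u)|+|\Phi(u')|\big)\le b_j+C^k\hat b_j.$$
Multiply the square of the first bound by the second. A diagonal term has expectation at most $|\lambda|^3\Theta_\ell+C^k\sqrt\varepsilon\,\Delta_\ell$. An off-diagonal term is at most $C^k|\delta_i||\delta_j|\sum_lb_l$. Its expectation is $O(C^k\sqrt\varepsilon\,\Delta_\ell)$, by independence and Cauchy–Schwarz. Hence
$$\Theta_{\ell+1}\le d|\lambda|^3\Theta_\ell+C\sqrt\varepsilon\,\Delta_\ell.\tag{5.3}$$

The factor $d|\lambda|^3=(1+\varepsilon)|\lambda|$ is bounded away from one. For a large fixed $C'$ and small $\varepsilon$, (5.2) and (5.3) show that $\Delta_\ell+C'\varepsilon\Theta_\ell$ eventually contracts by the factor $1-\varepsilon/4$ at each level. Thus $v-v'\to0$ in $L^2$. Mutual information is the expectation of a uniformly continuous function of the posterior, so $\mathcal I_\ell-\mathcal I^\eta_\ell\to0$. ∎

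### 5.2 Two informative states

*Proof of Theorem 1.4(ii).* Take $B,m_1,m_2$ from Lemma A.2. For small $\varepsilon>0$, the matrix
$$K(i,j)=\tfrac13\big(1+\lambda\,\varphi_0(i)^{\mathsf T}(I+\varepsilon B)\varphi_0(j)\big)$$
is positive and doubly stochastic, with $A=\lambda(I+\varepsilon B)$. Since $s(B)>0$, we have $d_0r^2>1$. Lemma 2.2 gives $\liminf_\ell\mathcal I^\eta_\ell>0$ for every $\eta$. Proposition 3.1, (2.4), and (2.9) give
$$\mathcal I_\infty\ge\frac{\varepsilon\operatorname{tr}m_2}{2\alpha}-O(\varepsilon^{3/2}).$$

Put $\bar M=\varepsilon m_1/\alpha$. We claim that the recursion preserves the two conditions $M\preceq\bar M$ and $\nu\le C'\varepsilon^2$, for a large fixed $C'$ and small $\varepsilon$. For $\nu$ this follows from (2.6). For $M$, rewrite (2.5) as
$$M^+=X(I+\alpha X)^{-1}+\tfrac\alpha2T(X)+O(\varepsilon^{5/2}).$$
The two main terms are monotone in $X\succeq0$. Replacing $M$ by $\bar M$ gives
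$$M^+\preceq\bar M+\frac{\varepsilon^2}{\alpha}\big(F_B(m_1)+o(1)\big)\preceq\bar M.$$

A noisy leaf has $M=\eta^2I$ and $\nu=4\eta^4$, so it satisfies both conditions when $\eta$ is small. At every depth, (2.4) then gives
$$\mathcal I^\eta_\ell\le\frac{\varepsilon\operatorname{tr}m_1}{2\alpha}+O(\varepsilon^{3/2}).$$
Since $\operatorname{tr}m_1<\operatorname{tr}m_2$, the theorem follows. ∎

## A The cone $\mathcal B$

The cone $\mathcal B$ is invariant under positive scaling and under adding multiples of $I$. A matrix $B$ belongs to it exactly when $F_{B-s(B)I}(m)\succ0$ for some $m\succ0$. This description shows that it is open and semialgebraic. For $Bx=(a+i\theta)x+\kappa\bar x$, direct calculation gives
$$L_B[\mu,w]=\big[2a\mu+2\operatorname{Re}(\kappa\bar w),\ 2(a+i\theta)w+2\kappa\mu\big].\tag{A.1}$$

A nonzero matrix with $s(B)=0$ is of one of three types:

- *nilpotent*;
- *elliptic*, with trace zero and positive determinant;
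- *hyperbolic*, with negative trace and determinant zero.

If $B$ has eigenvalues $\beta_1,\beta_2$, then $L_B$ has eigenvalues $2\beta_1,\beta_1+\beta_2,2\beta_2$ on symmetric matrices. In the last two cases, the kernels of $L_B$ and $L_{B^{\mathsf T}}$ are therefore lines. They are spanned by the following positive semidefinite matrices:
$$\text{elliptic: }P=[1,\xi],\ P^*=[1,-\xi];\qquad\text{hyperbolic: }P=ee^{\mathsf T},\ P^*=ff^{\mathsf T}.$$
Here $e,f$ are unit vectors with $Be=0$ and $B^{\mathsf T}f=0$. The range of $L_B$ is the orthogonal complement of $P^*$. Put $c(B)=\operatorname{tr}(P^*Q(P))$.

For $m=[\mu,w]$, define
$$\Gamma(m)=\operatorname{tr}\big(\operatorname{adj}(m)\,Q(m)\big)=-\mu^3+2\mu|w|^2-\operatorname{Re}w^3.$$
On positive definite matrices, $\partial_\mu\Gamma=2|w|^2-3\mu^2<0$. In the elliptic case $c(B)=\Gamma(P)$.

**Lemma A.1.** *Let $B\ne0$ and $s(B)=0$.*

*(a) If $B$ is nilpotent, then $B\in\mathcal B$.*

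*(b) If $B$ is not nilpotent, then $c(B)>0$ implies $B\in\mathcal B$, and $c(B)=0$ implies $B\in\overline{\mathcal B}$.*

*(c) If $F_B(m)=0$ for some $m\succ0$, then $B\in\overline{\mathcal B}$.*

*Proof.* Whenever $L_BP=0$ and $H$ is symmetric,
$$F_B(\delta P+\delta^2H)=\delta^2\big(L_BH+Q(P)\big)+O(\delta^3).\tag{A.2}$$
For $P\succeq0$, the argument is positive definite for small $\delta>0$ provided $H$ is positive on $\ker P$.

(a) Write $B=\beta\,eg^{\mathsf T}$ with $e,g$ orthonormal, and take $P=ee^{\mathsf T}$. If $e$ is not axial, then $g^{\mathsf T}Q(P)g>0$. For $H=gg^{\mathsf T}+k(eg^{\mathsf T}+ge^{\mathsf T})$,
$$L_BH=\beta(eg^{\mathsf T}+ge^{\mathsf T})+2\beta k\,ee^{\mathsf T}.$$
Taking $\beta k$ large makes $L_BH+Q(P)\succ0$, and (A.2) applies.

Suppose $e$ is axial. The map $Q$ is equivariant under $x\mapsto\omega x$ and $x\mapsto\bar x$. These symmetries and scaling reduce to $B=\begin{pmatrix}0&1\\0&0\end{pmatrix}$. For small $\delta>0$,
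$$m=\begin{pmatrix}\delta&\delta^2\\\delta^2&\frac32\delta^3\end{pmatrix}\succ0,\qquad F_B(m)=\begin{pmatrix}\frac54\delta^2+O(\delta^4)&O(\delta^5)\\O(\delta^5)&\frac14\delta^4+O(\delta^6)\end{pmatrix}\succ0.$$

(b) In the elliptic case, $P\succ0$ and we can solve
$$L_BH+Q(P)=\tfrac12c(B)I.\tag{A.3}$$
If $c(B)>0$, use (A.2). If $c(B)=0$, multiply $\kappa$ by a factor slightly above one. Up to scaling, this decreases the coordinate $\mu$ of $P$, so it makes $c$ positive.

In the hyperbolic case, choose a unit vector $g\perp e$. Then $B=ug^{\mathsf T}$ with $u\perp f$, and $B^{\mathsf T}g=(\operatorname{tr}B)g$. The zero eigenvalue is simple, so $e\cdot f\ne0$, and $f,g$ are linearly independent. If $c(B)\ge0$, then $e$ is not axial, so $g^{\mathsf T}Q(P)g>0$.

When $c(B)>0$, choose $G\succ0$ with $f^{\mathsf T}Gf=c(B)$ and $g^{\mathsf T}Gg<g^{\mathsf T}Q(P)g$. We can solve $L_BH=G-Q(P)$. Evaluating at $g$ gives $2(\operatorname{tr}B)\,g^{\mathsf T}Hg<0$. Thus $g^{\mathsf T}Hg>0$, and (A.2) applies.

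When $c(B)=0$, the vector $f$ is isotropic for $Q(P)$, which is nondegenerate and indefinite by (2.3). A small rotation of $u$, and hence of $f$, makes $c$ positive.

(c) Let $J$ be rotation by a right angle. The equation $F_B(m)=0$ is equivalent to
$$B=\big(tJ-\tfrac12Q(m)\big)m^{-1}$$
for some real $t$. For such matrices,
$$\operatorname{tr}B=-\frac{\Gamma(m)}{2\det m},\qquad\det B=\frac{t^2+\frac14\det Q(m)}{\det m}.$$
In the elliptic case decrease $\mu$ slightly. In the hyperbolic case increase $|t|$ slightly. The resulting matrix $B'$ has negative trace and positive determinant, so $s(B')<0\le\rho(B')$. Hence $B'\in\mathcal B$. Part (a) covers the nilpotent case. ∎

*Proof of Proposition 1.3.* The two conditions for membership in $\mathcal B$ are Lemma A.1(a) and the elliptic case of (b). The other two conditions are open, so it suffices to show that they exclude $\mathcal B$.

Suppose first that $|\kappa|<|\theta|$. For $m=[\mu,w]\succ0$, equation (2.2) gives
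$$\operatorname{tr}(P^*F_B(m))=\operatorname{tr}(P^*Q(m))\le-\mu^2+4|\xi|\mu|w|-(2-|\xi|)|w|^2.$$
This is negative when $4|\xi|^2<2-|\xi|$, that is, when $|\xi|<(\sqrt{33}-1)/8$. Then $F_B(m)$ cannot be positive definite.

Suppose next that $q=|\theta|/|\kappa|<2-\sqrt3$. Add $aI$ to $B$, with $a=-\sqrt{|\kappa|^2-\theta^2}$, so that $s(B)=0$. Put $W=[1,i\theta/\bar\kappa]\succ0$. By (A.1), $L_BW=[2a,w']$ with $|w'|=2|a|$, so $L_BW\preceq0$. Since $q^2+4q<1+2q^2$, equation (2.2) gives $Q(W)\prec0$.

Given $m\succ0$, take the least $t$ with $m\preceq tW$, and choose $x\ne0$ with $mx=tWx$. Monotonicity of $T$ gives
$$x^{\mathsf T}F_B(m)x\le t\,x^{\mathsf T}(L_BW)x+t^2x^{\mathsf T}Q(W)x<0.$$
Again $F_B(m)$ cannot be positive definite. ∎

For the numerical example in Section 1.1, take
$$B=\begin{pmatrix}0&0\\105&0\end{pmatrix},\qquad m=\begin{pmatrix}2&5\\5&20\end{pmatrix},\qquad F_B(m)-28m=\begin{pmatrix}7/2&5\\5&195/2\end{pmatrix}\succ0.$$
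Thus $\rho(e_2e_1^{\mathsf T})\ge14/105=2/15$, and reflection gives the same bound for $-e_2e_1^{\mathsf T}$. The example has direction $(2\sqrt3/\lambda)e_2e_1^{\mathsf T}$. Its stated bound follows from (1.3) and $8\sqrt3/15>0.92$.

**Lemma A.2.** *There are a matrix $B$ with $s(B)>0$ and matrices $m_1,m_2\succ0$ such that*
$$F_B(m_1)\prec0\prec F_B(m_2),\qquad\operatorname{tr}m_1<\operatorname{tr}m_2.$$

*Proof.* For large $\theta>0$, let $B_\theta x=i\theta x+\kappa\bar x$ with
$$\kappa=\frac{\theta}{\sqrt2}+\frac18+\frac{i}{\sqrt2}.$$
This matrix is elliptic. Equations (2.2) and (A.1) give $F_{B_\theta}[1,i/\sqrt2]=0$, so $B_\theta\in\overline{\mathcal B}$ by Lemma A.1(c). On the other hand,
$$\xi=\frac i{\sqrt2}+\frac1\theta\Big(\frac i8-\frac1{\sqrt2}\Big),\qquad c(B_\theta)=\Gamma[1,\xi]=-\frac1{\sqrt2\,\theta}+O(\theta^{-2})<0.$$
Some nearby elliptic matrix $B'$ therefore lies in $\mathcal B$ and has $c(B')<0$.

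Membership in $\mathcal B$ supplies $m_2\succ0$ with $F_{B'}(m_2)\succ0$. Equations (A.2) and (A.3) supply arbitrarily small $m_1\succ0$ with $F_{B'}(m_1)\prec0$. Both strict inequalities persist for $B=B'+tI$ with small $t>0$. ∎
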